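\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{asp}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sqm}{\mathsf{s}}
\newcommand{\eps}{\varepsilon}

\title{Transformers Are Uniformly Universal for Next-Token Prediction,\\ with Ackermannian Context Length}
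\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal Transformer can infer a hidden map $f$ from a prompt generated by $x_{t+1}=f(x_t)$. Sander and Peyr\'e proved this for orthogonal maps and for periodic sequences, one sequence at a time. We ask for universality in the uniform sense: a single model that is accurate for every $f$ in a ball of the Hilbert space induced by softmax attention, every orbit on the unit sphere of $\RR^d$, and every position past a fixed context length. We prove that such a model exists, and that the optimal context length is Ackermannian. For $d\geq20$, the length needed for accuracy $1/n$ lies between levels $\lfloor d/4\rfloor-3$ and $2d+6$ of the Ackermann hierarchy. The upper bound is achieved by iterating one explicit attention layer on a replayed copy of the last tokens. It rests on a quantitative Noetherian property of holomorphic functions. The lower bound applies to all predictors, and it already holds for periodic orbits of small polynomial perturbations of the squaring map. In particular, the minimax error tends to zero, but for $d\geq 20$ it does so more slowly than the reciprocal of any fixed iterate of the logarithm.
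\end{abstract}

\section{Introduction}

Causal Transformers \citep{vaswani} adapt to their prompt without changing their weights. \citet{sander} proposed a model of this ability in which the tokens satisfy $x_{t+1}=f(x_t)$. The map $f$ changes from one sequence to the next, and it belongs to the Reproducing Kernel Hilbert Space (RKHS) $\Hh$ of the attention kernel. They built a two-head attention layer whose iterates run the Kaczmarz algorithm in $\Hh$. Its prediction error tends to zero when $f$ is orthogonal or the sequence is periodic, and the decay is exponential in the periodic case.

These results fix a sequence and let $t$ grow. A universal approximation theorem asks for more, namely a model and a context length that work for a whole class at once. Two questions therefore remain. Can the next token be predicted uniformly over a ball of $\Hh$? If so, how long must the context be?

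There is good reason to expect a negative answer to the first question. The ball is infinite-dimensional, and an orbit can stay near an unstable fixed point for as long as we like before moving to a region it has never visited. For ordinary regression prompts, whose query is unrelated to the earlier inputs, no uniform guarantee exists. We show that the answer is nevertheless positive. It uses both features of this particular model: each label is the next input, and the softmax kernel is analytic. The answer to the second question is a function of Ackermann type.

Our results are organized as follows.
\begin{itemize}
\item Section \ref{sec:main} defines the minimax context length and states Theorem \ref{thm:main}. The layer of Sander and Peyr\'e, with unchanged weights, is uniformly universal once the end of the prompt is replayed. The context length it needs is at level $O(d)$ of the Ackermann hierarchy, and every predictor needs level $\Omega(d)$. Uniformity fails for their layer without replay, and it fails for all predictors on smooth maps (Proposition \ref{prop:obstructions}). Corollary \ref{cor:hidden} extends it to hidden states, to one-layer Transformers on the original prompt, and to state-space models.
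\item Section \ref{sec:method} contains the two theorems behind this result. Theorem \ref{thm:propagation} says that an entire function that is small along a long stretch of an orbit is small at the next point, with bounds that depend only on the dimension and the growth of the functions. Theorem \ref{thm:hard} builds two periodic sequences that agree for an Ackermannian time and then separate.
\end{itemize}

\section{Background and related work}

\paragraph{In-context learning.}
Attention layers can perform gradient descent on a regression problem given in the prompt \citep{vonoswald}, including in an RKHS \citep{cheng,yan}. Under a causal mask, the infinite-depth limit is an online algorithm. This was shown by \citet{ding} for linear attention and by \citet{sander} for exponential and softmax attention. We borrow the layer and the Kaczmarz interpretation from the latter. Repeating a prompt to offset causality is also a known device \citep{arora}.

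\paragraph{Expressivity.}
Transformers approximate continuous sequence maps of fixed length \citep{yun}. They also approximate suitably continuous causal maps across all lengths, when the tokens sample a regular path \citep{furuya}. Such theorems start from a given target map. In our problem the next token is not a function of the prompt, and the main task is to show that an approximate target exists.

\paragraph{Forecasting dynamical systems.}
Guarantees for an unknown nonlinear system usually count mistakes or regret \citep{raman,dogariu}, or assume ergodicity \citep{kachaiev}. Prediction from a finite window has been studied through delay embeddings \citep{takens} and finite-memory conditions \citep{liu}; see also \citet{short}. \citet{bao} study how trained Transformers forecast unseen systems. We bound the error at every late position, uniformly over an infinite-dimensional class of systems, without genericity or ergodicity. We know of no earlier upper or lower bound of this kind.

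\paragraph{Noetherianity and fast-growing functions.}
The use of ascending chains to show that finitely many outputs determine the others is classical for polynomial systems \citep{sontag}. \citet{novikov} bound the number of outputs by a tower of exponentials, for dimension-preserving polynomial maps of given degree. Ackermannian lengths occur for general chains of polynomial ideals \citep{moreno}, for Dickson's lemma \citep{figueira}, and for polynomial automata, where an input word selects the map applied at each step \citep{benedikt}. Our counting of lexicographically decreasing sequences comes from this literature. Those results concern exact vanishing and controlled degrees. Here the system is autonomous, only a norm is controlled, and vanishing is approximate. Qualitative Noetherianity for analytic functions is classical \citep{frisch}. Our quantitative version follows the usual induction by Weierstrass division, in the spirit of the Weierstrass polydiscs of \citet{binyamini}. Our lower bound uses the idea of steering a chaotic orbit by tiny kicks \citep{shinbrot}.

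\section{Transformers for Uniform Next-Token Prediction}\label{sec:main}

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean norm, $S^{d-1}$ for the unit sphere of $\RR^d$, $\BB_j(R)$ for the closed ball of radius $R$ in $\CC^j$, and $\TT$ for the unit circle. The $j$-th iterate of a map $\varphi$ is $\varphi^{\circ j}$. The Ackermann hierarchy is defined on positive integers by
\[
F_1(n)=2n,\qquad F_{p+1}(n)=F_p^{\circ n}(n).
\]
Thus $F_2(n)=n2^n$, and $F_3(n)$ is at least a tower of $n$ twos. The value $F_p(n)$ is even and nondecreasing in $p$ and $n$, and $F_p^{\circ j}(n)\leq F_{p+1}(n)$ for $j\leq n$. Every primitive recursive function is eventually dominated by some $F_p$.

\subsection{Framework}

\paragraph{The space of softmax attention.}
Let $\kappa(x,y)=\ee^{\langle x,y\rangle}$, and let $\Hh$ be its RKHS of maps $\RR^d\to\RR^d$. It consists of the series $f(x)=\sum_\alpha f_\alpha x^\alpha$ with $\|f\|_\Hh^2=\sum_\alpha\alpha!\,\|f_\alpha\|^2<\infty$. By Cauchy--Schwarz, $f$ extends to an entire map, and
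\begin{equation}\label{eq:growth}
\|f(z)\|\leq\|f\|_\Hh\,\ee^{\|z\|^2/2}\qquad(z\in\CC^d).
\end{equation}

\begin{asp}[Bounded hidden map]\label{asp:seq}
The sequence $x=(x_t)_{t\geq1}$ lies in $S^{d-1}$ and satisfies $x_{t+1}=f(x_t)$ for some $f$ with $\|f\|_\Hh\leq B$. The set of such sequences is denoted by $\Ss_d(B)$.
\end{asp}

Every sequence in the three instances treated by \citet{sander} belongs to some $\Ss_d(B)$. For example, an orthogonal map has norm $\sqrt d$.

\paragraph{Minimax context length.}
We define
\[
E_t(d,B)=\inf_G\ \sup_{x\in\Ss_d(B)}\|G(x_{1:t})-x_{t+1}\|,\qquad
T_d(B,\eps)=\sup\{t: E_t(d,B)>\eps\},
\]
where $G$ ranges over all functions of the prompt. Since $\Ss_d(B)$ is invariant under the shift, $E_t$ is nonincreasing. Accuracy $\eps$ therefore cannot be guaranteed from $T_d(B,\eps)$ tokens or fewer, whatever the architecture.

\paragraph{The attention layer.}
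Given inputs $a_1,\dots,a_L\in S^{d-1}$ and labels $y_1,\dots,y_{L-1}\in\RR^d$, form the tokens
\begin{equation}\label{eq:tokens}
e_1=(0_d,1,a_1,1,0_d,u_1),\qquad e_s=(a_{s-1},0,a_s,1,y_{s-1},u_s)\quad(s>1)
\end{equation}
in $\RR^{4d+2}$, initially with $u_s=0$. The layer $\Tt$ of \citet{sander} has a residual connection and two causal softmax heads, which write to the last block. The first head uses block 3 as query and key, and minus block 6 as value. The second uses blocks 3--4 as query, blocks 1--2 as key, and block 5 as value. Their predictor $\Mm(x_{1:t})$ is the infinite-depth limit of $u_t$ when $a_s=x_s$ and $y_s=x_{s+1}$.

The next proposition separates sequence-wise convergence from uniform convergence.

\begin{prop}\label{prop:obstructions}
Let $d\geq2$ and $B\geq3$.
\begin{enumerate}
\item[(a)] Every $x\in\Ss_d(B)$ satisfies $\sum_t\|\Mm(x_{1:t})-x_{t+1}\|^2\leq\ee B^2$.
\item[(b)] The quantity $\sup_{x\in\Ss_d(B)}\|\Mm(x_{1:t})-x_{t+1}\|$ does not tend to zero.
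\item[(c)] Replace $\Hh$ by any normed space of maps that contains $C_c^\infty(\RR^d;\RR^d)$, such as a Sobolev RKHS. If $B$ is large enough, then $E_t=1$ for all $t$.
\end{enumerate}
\end{prop}

Part (a) is the classical energy bound for the Kaczmarz algorithm \citep{kwapien}. All three parts are proved in Appendix \ref{app:obstructions}.

\subsection{Main result}

\paragraph{Replaying the context.}
Fix $m\geq2$ and let $t>m$. We list the $m$ input-label pairs
\[
(x_{t-m},x_{t-m+1}),\ \dots,\ (x_{t-1},x_t)
\]
in this order $m^7$ times, and we append the input $a_L=x_t$, where $L=m^8+1$. This step only copies tokens to fixed positions. We then apply $L^3$ copies of $\Tt$ to the tokens \eqref{eq:tokens}, and we call $\Rr_m(x_{1:t})$ the final value of $u_L$. The model has width $4d+2$, and its depth is polynomial in $m$ and independent of $t$.

\begin{thm}[Uniform universality and its context length]\label{thm:main}
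There is an absolute constant $C_0$ with the following properties.
\begin{enumerate}
\item[(i)] If $n\geq\max(B,C_0d)$ is an integer and $m\geq F_{2d+6}(n)$, then
\[
\sup_{x\in\Ss_d(B)}\ \sup_{t>m}\ \|\Rr_m(x_{1:t})-x_{t+1}\|\leq\frac1n .
\]
\item[(ii)] If $d\geq12$, $p=\lfloor d/4\rfloor-2$ and $n\geq6d$ is even, then
\[
T_d\big(2d,\,2^{-2n^4}\big)>F_p(n)\qquad\text{and}\qquad T_d\big(2^{n^4},\,1/2\big)>F_p(n).
\]
Both bounds remain true if only periodic sequences are allowed.
\item[(iii)] If $d\geq20$ and $B\geq2d$, then for all large $n$,
\[
F_{\lfloor d/4\rfloor-3}(n)\ \leq\ T_d(B,1/n)\ \leq\ F_{2d+6}(n).
\]
\end{enumerate}
\end{thm}

The proof is assembled in Appendix \ref{app:main} from the results of Section \ref{sec:method}. In each fixed dimension the context length has a primitive recursive bound, but no such bound holds in all dimensions. Indeed, taking $n=6d$ in (ii), the length needed for error $1/2$ on maps of norm $2^{O(d^4)}$ outgrows every primitive recursive function of $d$.

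\begin{rem}
For $d\geq20$, part (ii) gives $E_t(d,2d)\geq\exp(-C_d(\log^*t)^4)$ for large $t$, where $\log^*$ is the inverse of the tower function. This holds on periodic sequences, for each of which \citet{sander} prove exponential convergence. It is also compatible with Proposition \ref{prop:obstructions}(a). Errors larger than $\eps$ can be confined to $\ee B^2/\eps^2$ positions, but no predictor can prevent one of these positions from coming extremely late.
\end{rem}

\paragraph{Hidden states and comparison with RNNs.}
\citet{sander} ask whether recurrent or state-space models can also learn these processes in context. They can, uniformly, if their size may depend on the accuracy. The same argument removes the replay and allows the state to be seen only through an unknown map, which need not be injective.

\begin{cor}\label{cor:hidden}
Let $n\geq\max(B,2C_0d)$ be an integer and $m=F_{4d+6}(n)$. There is a causal Transformer $\mathcal G$, made of one softmax attention layer with linear positional biases \citep{press} and a perceptron, such that
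\[
\|\mathcal G(y_{1:t})-o(x_{t+1})\|\leq 1/n\qquad\text{for all }t\geq m,
\]
whenever $x\in\Ss_d(B)$, $\|o\|_\Hh\leq B$ and $\|y_s-o(x_s)\|\leq1/m$ for all $s$. The attention layer can be replaced by a diagonal linear recurrence.
\end{cor}

Appendix \ref{app:hidden} gives the construction.

\section{Propagation along Orbits}\label{sec:method}

The upper bound has two steps. Replay produces a map that fits the recent transitions, and analyticity forces every such map of bounded norm to fit the next transition too. We then show how long the second step can take.

\subsection{Causal descent with replay}

The two heads of $\Tt$ have the same normalization. Indeed, at position $s$ the logits of the second head are $1=\langle a_s,a_s\rangle$ and $\langle a_s,a_j\rangle$ for $j<s$. One layer therefore performs the causal kernel descent step
\begin{equation}\label{eq:descent}
u_s\leftarrow u_s-\sum_{j\leq s}A_{s,j}\big(u_j-1_{j<s}\,y_j\big),\qquad
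A_{s,j}=\frac{\kappa(a_s,a_j)}{\sum_{i\leq s}\kappa(a_s,a_i)}.
\end{equation}
Its fixed point solves $u^\star_s=\ee^{-1}\sum_{j<s}\kappa(a_s,a_j)(y_j-u_j^\star)$. Equivalently, $u_s^\star=g_{s-1}(a_s)$, where
\begin{equation}\label{eq:kaczmarz}
g_0=0,\qquad g_s=g_{s-1}+\ee^{-1}\kappa(a_s,\cdot)\big(y_s-g_{s-1}(a_s)\big).
\end{equation}
If $y_s=f(a_s)$, then $f-g_s$ is the orthogonal projection of $f-g_{s-1}$ onto the maps that vanish at $a_s$. Hence
\begin{equation}\label{eq:pythagoras}
\|f-g_{s-1}\|_\Hh^2-\|f-g_s\|_\Hh^2=\|g_s-g_{s-1}\|_\Hh^2=\ee^{-1}\|y_s-u_s^\star\|^2 .
\end{equation}
Replay cycles through $m$ such projections. Cyclic projections have residual bounds that do not depend on conditioning \citep[see, e.g.,][]{evron}, and Appendix \ref{app:replay} proves the version we need.

\begin{prop}\label{prop:replay}
Let $x\in\Ss_d(B)$ have hidden map $f$, and let $t>m\geq2$. There is $g\in\Hh$ with $\|f-g\|_\Hh\leq B$ such that
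\[
\max_{t-m\leq s<t}\|(f-g)(x_s)\|\leq\frac{3B}m\qquad\text{and}\qquad\|\Rr_m(x_{1:t})-g(x_t)\|\leq\frac{4B}{m^8}.
\]
\end{prop}

\subsection{From past residuals to the next token}

\begin{thm}[Smallness propagates along orbits]\label{thm:propagation}
Let $n\geq C_0d$ and $m\geq F_{2d+6}(n)$ be integers. Let $f:\CC^d\to\CC^d$ and $h:\CC^d\to\CC$ be entire, with $\|f(z)\|$ and $|h(z)|$ at most $2n\,\ee^{\|z\|^2}$. Let $x_1,\dots,x_{m+1}\in\BB_d(1)$ satisfy $x_{s+1}=f(x_s)$. Then
\[
\max_{s\leq m}|h(x_s)|\leq m^{-1/2}\quad\Longrightarrow\quad|h(x_{m+1})|\leq\frac1{2n}.
\]
\end{thm}

\begin{proof}[Proof sketch]
Suppose first that the implication failed for arbitrarily large $m$. Montel's theorem would give limits $f,h$ and a bounded backward orbit with $h(x_{-j})=0$ for all $j\geq1$ and $h(x_0)\neq0$. The analytic sets $V_j=\{h=h\circ f=\dots=h\circ f^{\circ(j-1)}=0\}$ decrease, and $x_{-j}\in V_j\setminus V_{j+1}$. This contradicts Noetherianity on compact sets.

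That argument gives no bound. To obtain one, we consider lists of functions and points in which each function is large at its own point and tiny at all later points. We divide by the first function, which turns the others into vectors depending on one variable fewer. We then sort the points by the numerical rank of these vectors. Within each rank, suitable minors form a list of the same kind. After $d$ rounds the indices are arranged in a tree of height at most $d$, in which the degree of a vertex is controlled by its index. Such a tree has at most Ackermannian size.
\end{proof}

The complete argument is in Appendix \ref{app:propagation}.

\subsection{Sequences that need long contexts}

Let $d\geq12$, $p=\lfloor d/4\rfloor-2$ and $\nu=2(p+2)$, so that $2\nu\leq d$. We identify the first $2\nu$ real coordinates with $\CC^\nu$. The others are ignored by our maps and kept equal to zero. The torus $\nu^{-1/2}\TT^\nu$ lies in $S^{d-1}$, and the map
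\[
f_0(\xi)=\sqrt\nu\,(\xi_1^2,\dots,\xi_\nu^2),\qquad\|f_0\|_\Hh=\sqrt8\,\nu\leq\sqrt2\,d,
\]
doubles its angles. On this torus it is one of the non-linear rotations that \citet{sander} test numerically.

\begin{thm}[Late separation]\label{thm:hard}
Let $n\geq6d$ be even. There are periodic sequences $x,x'$ in this torus and a time $t>F_p(n)$ such that
\[
x_{1:t}=x'_{1:t},\qquad\|x_{t+1}-x'_{t+1}\|>2\cdot2^{-2n^4},
\]
and each sequence is generated by a polynomial map within distance $2^{-n}$ of $f_0$ in $\Hh$. If the second map is only required to have norm at most $2^{n^4}$, one can achieve $\|x_{t+1}-x'_{t+1}\|=\sqrt2$.
\end{thm}

\begin{proof}[Proof sketch]
A coordinate stores the integer $r$ by following a cycle of length $r$ of the squaring map. A kick of size $O(2^{-N})$ moves it exactly onto any other cycle in $N$ steps. We split the coordinates into two banks. While one bank is moving, the other stores a vector of $p$ counters, and these vectors run backwards through a very long lexicographically decreasing sequence. The lexicographic order lets a polynomial of low degree recognize the moment of each kick among all states of the orbit. Multiplying each kick by this polynomial makes the system autonomous, at a negligible cost in norm.
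\end{proof}

Appendix \ref{app:hard} carries out the construction.

\section*{Conclusion}

Next-token prediction is possible uniformly over each ball of the softmax RKHS, and one explicit attention layer achieves it. The necessary context length is at level $\Theta(d)$ of the Ackermann hierarchy. This cost belongs to the prediction problem, so neither a different architecture nor training can remove it. Useful last-token rates must come from assumptions beyond a norm bound, such as a distribution on sequences.

Our bounds leave the exact level open, between about $d/4$ and $2d$, and they do not determine the rate in small dimensions. They concern the worst case, and the only noise they allow is a very small observation error.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:obstructions}}\label{app:obstructions}

Part (a) follows by summing \eqref{eq:pythagoras} over $s$.

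For (b), identify the first two coordinates with $\CC$ and take $f(z)=z^2$, which has norm $\sqrt8\leq3$. Given $t$, consider the orbit $x_s=\exp(\pi\ii\,2^{s-t})$. It satisfies $x_t=-1$ and $x_{t+1}=1$. The error at time $s$ is $\rho_s=(f-g_{s-1})(x_s)$. For $2\leq s\leq t$, the map $f-g_{s-1}$ vanishes at $x_{s-1}$ and has norm at most $3$. By \eqref{eq:growth} and Cauchy's estimate, $\|\rho_s\|\leq C2^{s-t}$ for an absolute constant $C$.

Suppose that the supremum in (b), at time $s$, is a number $\eps_s\to0$. Then
\[
\sum_{s=2}^t\|\rho_s\|\leq\sum_{s=2}^t\min(\eps_s,C2^{s-t})\longrightarrow0\qquad(t\to\infty).
\]
By \eqref{eq:kaczmarz}, $\Mm(x_{1:t})-\ee^{-1}\kappa(x_1,x_t)\,x_2$ tends to zero. Since $x_1,x_2\to1$, this gives $\Mm(x_{1:t})\to\ee^{-2}$. But $x_{t+1}=1$, a contradiction.

For (c), take two smooth compactly supported maps that equal $z^2$ on the closed right half of $\TT$ and send $-1$ to $1$ and to $-1$ respectively. For every $t$, both generate the prompt $x_{1:t}$ above, and both orbits stay on $\TT$. The next tokens are $1$ and $-1$, so $E_t\geq1$. The predictor $G=0$ gives equality. \qed

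\subsection{Proof of Proposition \ref{prop:replay}}\label{app:replay}

Let $q=m^7$ and $g=g_{qm}$, so that $u^\star_L=g(x_t)$. By \eqref{eq:pythagoras}, $\|f-g_s\|_\Hh\leq B$ for all $s$.

\paragraph{Residuals.}
Put $r_i=f-g_{im}$ and $\Delta_i=\|r_{i-1}\|_\Hh^2-\|r_i\|_\Hh^2$. By \eqref{eq:pythagoras} and Cauchy--Schwarz, any two of $g_{(i-1)m},\dots,g_{im}$ are within distance $\sqrt{m\Delta_i}$. Moreover $r_i=\Pi r_{i-1}$ for a fixed product $\Pi$ of orthogonal projections, so $\|r_{i-1}-r_i\|_\Hh$ is nonincreasing. Therefore
\[
q\,\|r_{q-1}-r_q\|_\Hh^2\leq m\sum_i\Delta_i\leq mB^2,\qquad\Delta_q\leq2B\|r_{q-1}-r_q\|_\Hh\leq2B^2m^{-3}.
\]
For $t-m\leq s<t$, some iterate of the last pass agrees with $f$ at $x_s$. Hence \eqref{eq:growth} gives $\|r_q(x_s)\|\leq\sqrt{\ee\,m\Delta_q}\leq3B/m$.

\paragraph{Finite depth.}
After $\ell$ layers, \eqref{eq:descent} gives $u-u^\star=-(I-A)^\ell u^\star$, and $\|u_s^\star\|\leq2B\sqrt\ee\leq4B$. Split $I-A$ into its diagonal part and its strictly lower triangular part. In the maximum row sum norm, the first has norm at most $1-1/L$, since $A_{s,s}\geq1/s$. The second has norm at most $1$, and any product containing it $L$ times vanishes. For $\ell=L^3$ and $L\geq257$ we obtain
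\[
\|(I-A)^\ell\|_\infty\leq\sum_{j<L}\binom\ell j(1-1/L)^{\ell-j}\leq L^{3L}\,\ee^{1-L^2}\leq1/L .
\]
Thus $\|\Rr_m(x_{1:t})-g(x_t)\|\leq4B/L$. \qed

\subsection{Proof of Theorem \ref{thm:propagation}}\label{app:propagation}

We take $C_0$ large enough for the finitely many elementary inequalities below. Several of them use $F_3(y)\geq F_2^{\circ2}(y)\geq2^{2^y}$.

\begin{defn}
Let $0\leq j\leq d$. A \emph{$j$-chain} on a finite set $I$ of integers consists of points $p_k\in\BB_j(1)$, functions $h_k$ holomorphic near $\BB_j(20)$, and nondecreasing integers $c_k\geq C_0d$, for $k\in I$, such that
\[
\sup_{\BB_j(20)}|h_k|\leq c_k,\qquad|h_k(p_k)|\geq1,\qquad|h_i(p_k)|\leq\frac1{F_{j+3}(c_k)}\quad\text{for }i<k.
\]
We call $c_k$ the \emph{size} of $k$.
\end{defn}

The tolerance depends on the size of the later index. This lets us choose thresholds below without knowing the length of the chain. A $0$-chain has at most one element, because its functions are constants.

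\begin{lem}[Removing a variable]\label{lem:reduce}
Let $I$ carry a $j$-chain with $j\geq1$, and put $k_0=\min I$ and $c=c_{k_0}$. Then $I\setminus\{k_0\}$ can be partitioned into at most $F_3(c)$ sets, each carrying a $(j-1)$-chain with sizes $c_k\leq c'_k\leq F_{j+3}(c_k)$.
\end{lem}

\begin{proof}
Put $g=h_{k_0}$, $N=\lfloor\log_2c\rfloor$, $\beta_k=8^{c_k}$ and $\tau_k=1/F_{j+3}(c_k)$.

\medskip\noindent\textbf{Step 1: local coordinates.}
Fix $a\in\BB_j(1)$. Write $p_{k_0}=a+w_*\xi$ with $\|\xi\|=1$ and $|w_*|\leq2$, and let $\gamma(w)=g(a+w\xi)$. Factor $\gamma=P_0U$, where $P_0$ is the monic polynomial whose roots are the $N_a$ zeros of $\gamma$ in $|w|\leq4$, with multiplicity. The maximum principle gives $|U|\leq c\,12^{-N_a}$ on $|w|\leq16$, while $|U(w_*)|\geq6^{-N_a}$. Hence $N_a\leq N$.

The function $\log(c\,12^{-N_a}/|U|)$ is nonnegative and harmonic in $|w|<4$, and it is at most $\log c$ at $w_*$. By Harnack's inequality it is at most $21\log c$ on $|w|\leq3$. Thus $|U|\geq c^{-24}$ there. Choose $\varrho\in[2,3]$ at distance at least $1/(4N)$ from the moduli of the roots of $P_0$. On the circle $|w|=\varrho$ we get $|\gamma|\geq c^{-24}(4N)^{-N}\geq2^{1-c}$.

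Let $\lambda=4^{-c}$, and let $Q:\CC^{j-1}\to\xi^\perp$ be a linear isometry. We use the coordinates $(z,w)\mapsto a+\lambda Qz+w\xi$, for $\|z\|\leq20$ and $|w|\leq5$. By Cauchy's estimate, $|g(z,w)-\gamma(w)|\leq20\lambda c\leq2^{-c}$. With Rouch\'e's theorem, this shows that for every $\|z\|\leq20$,
\begin{equation}\label{eq:cylinder}
|g(z,w)|\geq2^{-c}\ \text{ on }|w|=\varrho,\qquad g(z,\cdot)\text{ has at most $N$ zeros in }|w|<\varrho .
\end{equation}

Cover $\BB_j(1)$ by at most $(3/\lambda)^{2j}$ balls of radius $\lambda$ with centers in $\BB_j(1)$. Assign each $k\neq k_0$ to one ball containing $p_k$. From now on, all indices are assigned to one ball, with center $a$. In its coordinates, $p_k=(z_k,w_k)$ with $\|z_k\|\leq1$ and $|w_k|\leq1$.

\medskip\noindent\textbf{Step 2: division by $g$.}
Define $\CC^N$-valued functions, holomorphic near $\BB_{j-1}(20)$, by
\[
H_i(z)=\Big(\frac1{2\pi\ii}\oint_{|w|=\varrho}\frac{h_i(z,w)\,w^s}{g(z,w)}\,dw\Big)_{0\leq s<N}.
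\]
For $i\leq k$ we have $\|H_i\|\leq N3^N2^cc_i\leq\beta_k$ on $\BB_{j-1}(20)$. We claim that there is a linear form $\ell_k$ on $\CC^N$ with
\begin{equation}\label{eq:form}
\|\ell_k\|\leq3c^2,\qquad|\ell_k(H_k(z_k))|\geq\tfrac12,\qquad|\ell_k(H_i(z_k))|\leq\beta_k\tau_k\quad(i<k).
\end{equation}
Let $G(w)=(g(z_k,w)-g(p_k))/(w-w_k)$. This function is holomorphic, and $|G|\leq c$ on $|w|=5$. Let $P$ be the monic polynomial whose roots are the zeros of $g(z_k,\cdot)$ in $|w|<\varrho$. Hermite's formula
\[
\Lambda(w)=\frac1{2\pi\ii}\oint_{|v|=5}G(v)\,\frac{1-P(w)/P(v)}{v-w}\,dv
\]
defines a polynomial of degree less than $N$ such that $P$ divides $G-\Lambda$. On $|w|=1$ we have $|\Lambda|\leq\frac54c(1+2^N)\leq3c^2$. Let $\ell_k$ be the linear form whose coefficients are those of $\Lambda$. Parseval's identity gives $\|\ell_k\|\leq3c^2$.

Now multiply the identity
\[
\frac1{w-w_k}=\frac{G(w)}{g(z_k,w)}+\frac{g(p_k)}{(w-w_k)\,g(z_k,w)}
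\]
by $h_i(z_k,w)/(2\pi\ii)$ and integrate over $|w|=\varrho$. We may replace $G$ by $\Lambda$, because $(G-\Lambda)/g(z_k,\cdot)$ is holomorphic on the closed disc. Since $|g(p_k)|\leq\tau_k$, we obtain from \eqref{eq:cylinder} that
\[
|h_i(p_k)-\ell_k(H_i(z_k))|\leq3\cdot2^cc_i\,\tau_k\qquad(i\leq k).
\]
Together with the definition of a chain, this proves \eqref{eq:form}.

\medskip\noindent\textbf{Step 3: numerical ranks.}
Give the exterior powers of $\CC^N$ their Euclidean norms. Put $\sigma_0(k)=1$ and
\[
\sigma_r(k)=\max_{i_1,\dots,i_r<k}\|H_{i_1}(z_k)\wedge\dots\wedge H_{i_r}(z_k)\|\qquad(r\geq1),
\]
where an empty maximum is zero. Let $\Theta=F_{j+2}$ and $D_r(k)=\Theta^{\circ3r}(c_k)$. The \emph{rank} of $k$ is the least $r\geq0$ such that $\sigma_{r+1}(k)<1/D_{r+1}(k)$. It is at most $N$, and it satisfies $\sigma_r(k)\geq1/D_r(k)$.

Let $k$ have rank $r$, and put $D=D_r(k)$ and $c'_k=\Theta(D)$. Since $\Theta\geq F_3$, $D\geq c_k$ and $3N+1\leq c_k$, we have
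\begin{equation}\label{eq:sizes}
\beta_k^{N+2}D\leq c_k'\leq\Theta^{\circ c_k}(c_k)=1/\tau_k .
\end{equation}
Let $\omega=H_{i_1}\wedge\dots\wedge H_{i_r}$ attain $\sigma_r(k)$ at $z_k$, with $\omega=1$ if $r=0$. Contract $H_k\wedge\omega$ with $\ell_k$ at the point $z_k$. The result is $\ell_k(H_k)\,\omega$ plus $r$ terms, each of norm at most $\beta_k\tau_k\cdot\beta_k^r$. Contraction has operator norm at most $\|\ell_k\|$, so \eqref{eq:form} and \eqref{eq:sizes} give
\[
3c^2\,\|(H_k\wedge\omega)(z_k)\|\geq\frac1{2D}-N\beta_k^{N+1}\tau_k\geq\frac1{4D}.
\]
There are at most $2^N\leq c$ coordinates. One of them therefore has modulus at least $1/(12c^3D)\geq1/(\beta_kD)$ at $z_k$. Define $h'_k(z)$ as $\beta_kD$ times this coordinate of $(H_k\wedge\omega)(z)$. Then $|h'_k(z_k)|\geq1$, and $|h'_k|\leq\beta_k^{N+2}D\leq c'_k$ on $\BB_{j-1}(20)$.

Suppose that $i<k$ also has rank $r$. Then $h'_i$ is $\beta_iD_r(i)$ times a coordinate of a wedge of $r+1$ vectors, all with indices less than $k$. Hence
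\[
|h'_i(z_k)|\leq\beta_iD_r(i)\,\sigma_{r+1}(k)\leq\frac{c'_k}{\Theta^{\circ2}(c'_k)}\leq\frac1{\Theta(c'_k)},
\]
where the last step uses $\Theta(y)\geq y^2$. Also $c'_i\leq c'_k$. So the triples $(z_k,h'_k,c'_k)$ form a $(j-1)$-chain on the indices with a given ball and a given rank. The number of such classes is at most $(N+1)(3\cdot4^c)^{2j}\leq F_3(c)$.
\end{proof}

The next estimate is standard \citep[compare][]{figueira}. We prove it to fix the indices.

\begin{lem}\label{lem:lex}
Let $a\geq3$ and $q\geq1$. Let $v(a),\dots,v(b)\in\NN^j$ be strictly decreasing in lexicographic order, with all entries of $v(k)$ less than $F_q(k)$. Then $b<F_{q+j}^{\circ3}(a)$.
\end{lem}

\begin{proof}
For $j=0$ we have $b=a$. In dimension $j+1$, the range of $k$ splits into at most $F_q(a)$ consecutive intervals on which the first entry is constant. Applying the induction hypothesis to each interval in turn gives
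\[
b<F_{q+j}^{\circ3F_q(a)}(a)\leq F_{q+j+1}(3F_q(a))\leq F_{q+j+1}^{\circ3}(a).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:length}
Let $n\geq C_0d$. If $\{n,\dots,b\}$ carries a $d$-chain with sizes $c_k=F_3^{\circ2}(k)$, then $b<F_{2d+5}^{\circ3}(n)$.
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:reduce} recursively. Make the least element of each class the parent of the least elements of its nonempty subclasses. This gives a tree on $\{n,\dots,b\}$ with root $n$ and height at most $d$, in which parents are smaller than their children. During the first $d-1$ reductions, the size of $k$ stays at most $F_{d+3}^{\circ(d+1)}(k)$. Hence $k$ has at most $F_{d+3}^{\circ(d+2)}(k)$ children.

Call a vertex \emph{pending at $k$} if it is at least $k$ and either is the root or has a parent less than $k$. In particular, $k$ is pending at $k$. Let $v(k)\in\NN^{d+1}$ count the pending vertices at depths $0,\dots,d$. From $k$ to $k+1$, the entry at the depth of $k$ drops by one, and only the following entry can increase. So $v$ is strictly decreasing in lexicographic order. Its entries are at most $kF_{d+3}^{\circ(d+2)}(k)<F_{d+4}(k)$. Lemma \ref{lem:lex} with $q=d+4$ and $j=d+1$ finishes the proof.
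\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:propagation}]
Assume that $|h(x_s)|\leq m^{-1/2}$ for $s\leq m$ and that $|h(x_{m+1})|>1/(2n)$. Let $b=F_{2d+5}^{\circ3}(n)\leq m$. For $n\leq k\leq b$, put
\[
p_k=x_{m+1-(k-n)},\qquad h_k=2n\,h\circ f^{\circ(k-n)},\qquad c_k=F_3^{\circ2}(k).
\]
Then $|h_k(p_k)|=2n|h(x_{m+1})|\geq1$. For integers $y\geq n$, both $f$ and $2nh$ are bounded on $\BB_d(y)$ by $4y^2\ee^{y^2}\leq F_2^{\circ2}(y)$. Since $n\geq20$, it follows that on $\BB_d(20)$,
\[
|h_k|\leq F_2^{\circ2k}(n)\leq F_3(2k)\leq c_k .
\]
For $i<k$ we have $|h_i(p_k)|=2n|h(x_{m+1-(k-i)})|\leq2nm^{-1/2}$. This is at most $1/F_{d+3}(c_k)$, because
\[
\big(2nF_{d+3}(c_k)\big)^2\leq\big(2nF_{2d+5}^{\circ6}(n)\big)^2\leq F_{2d+5}^{\circ7}(n)\leq m.
\]
We have built a $d$-chain on $\{n,\dots,b\}$, which contradicts Lemma \ref{lem:length}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}}\label{app:hard}

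We describe a token $\xi$ by its state $z=\sqrt\nu\,\xi\in\TT^\nu$. On states, $f_0$ acts by coordinatewise squaring, which we denote by $\sqm$ in any dimension. A state consists of two \emph{banks} $z^{[0]},z^{[1]}\in\TT^{p+2}$, and $[k]$ denotes the parity of $k$.

\paragraph{Counters.}
There is a strictly lexicographically decreasing sequence $v(k)\in\{1,\dots,k\}^p$, indexed by $n\leq k<F_p(n)$. For $p=1$, take $v(k)=2n-k$. To pass from $p$ to $p+1$, consider the intervals $[F_p^{\circ i}(n),F_p^{\circ(i+1)}(n))$ for $0\leq i<n$. On the $i$-th interval, put the entry $n-i$ in front of the sequence in dimension $p$ that starts at $F_p^{\circ i}(n)$.

Let $M=F_p(n)-1$. Put $k^-=k-1$ for $n<k\leq M$, and $n^-=M$. Since $n$ is even and $M$ is odd, $k$ and $k^-$ always have opposite parities. There are at least four indices, so $k^{--}\neq k$.

\paragraph{Cycles.}
For $r\geq1$, let
\[
Z_r=\Big\{\exp\Big(\frac{2\pi\ii\,2^s}{2^r-1}\Big):0\leq s<r\Big\},\qquad\omega_r=\exp\Big(\frac{2\pi\ii\,2^{r-1}}{2^r-1}\Big).
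\]
The set $Z_r$ is a cycle of $\sqm$ of exact length $r$, so these sets are disjoint. If $r\neq r'$ are at most $k$, comparing denominators shows that $Z_r$ and $Z_{r'}$ are at distance at least $4^{-k}$. The argument of $\omega_r$ exceeds that of any other point of $Z_r$ by an angle between $\pi/2$ and $4\pi/3$. Hence $\omega_r$ is at distance at least $1$ from the rest of $Z_r$.

For $n\leq k\leq M$, define
\[
\lambda(k)=(v(k),k^2,k^2+1),\qquad\Gamma_k=\prod_{i=1}^{p+2}Z_{\lambda_i(k)},\qquad N_k=k^2(k^2+1).
\]
The map $\sqm$ permutes $\Gamma_k$, and negative iterates refer to this permutation. Let $\Omega_k=(\omega_{\lambda_i(k)})_i$ and $\Omega'_k=\sqm^{\circ(-N_k)}(\Omega_k)$. The last two coordinates form a clock of exact period $N_k$. In particular, they are the same in $\Omega_k$ and $\Omega'_k$.

\paragraph{The sequence.}
One period consists of the \emph{epochs} $M,M-1,\dots,n$, in this order, and epoch $k$ lasts $N_k$ steps. Thus epoch $k$ is followed by epoch $k^-$. During epoch $k$, bank $[k]$ \emph{holds}: its values are
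\[
\sqm^{\circ j}(\Omega'_k),\qquad1\leq j\leq N_k,
\]
and the last of them is $\Omega_k$. During epoch $k^-$, the same bank \emph{travels}: its values are $\sqm^{\circ j}(w_k)$ for $0\leq j<N_{k^-}$. We choose $w_k\in\TT^{p+2}$ such that
\begin{equation}\label{eq:target}
\sqm^{\circ(N_{k^-}-1)}(w_k)=\Omega'_{k^{--}}.
\end{equation}
In each coordinate, \eqref{eq:target} has $2^{N_{k^-}-1}$ equally spaced solutions. We can therefore take each coordinate of $w_k$ within $2\pi\,2^{-N_{k^-}}$ of that of $\sqm(\Omega_k)$.

This defines a periodic sequence $x$, started at the beginning of epoch $M$. At the last step of epoch $k$, banks $[k]$ and $[k^-]$ are equal to $\Omega_k$ and $\Omega'_{k^-}$. At that step, $x_{t+1}=f_0(x_t)+\delta_k$ for a kick $\delta_k\in\CC^\nu$ with
\begin{equation}\label{eq:kick}
\|\delta_k\|\leq6\pi\,2^{-N_{k^-}}.
\end{equation}
The constant $6\pi$ leaves room for the second sequence below. At all other steps, $x_{t+1}=f_0(x_t)$.

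\paragraph{Recognizing the kicks.}
For $u\in\CC^{p+2}$, put
\[
P_k(u)=\prod_{i=1}^p\ \prod_{\substack{1\leq r\leq k\\ r\neq v_i(k)}}\ \prod_{\zeta\in Z_r}(u_i-\zeta)\ \cdot\prod_{i=p+1}^{p+2}\ \prod_{\substack{\zeta\in Z_{\lambda_i(k)}\\ \zeta\neq\omega_{\lambda_i(k)}}}(u_i-\zeta).
\]
There are at most $pk^2$ counter factors and at most $2k^2$ clock factors. This polynomial has three properties.
\begin{enumerate}
\item[(a)] \emph{It vanishes on $\Gamma_j$ for every $j\neq k$.} Let $i$ be the first coordinate where $v(j)$ and $v(k)$ differ. If $j>k$, then $v_i(j)<v_i(k)\leq k$. If $j<k$, then $v_i(j)\leq j<k$. In both cases, $r=v_i(j)$ occurs in the product.
\item[(b)] \emph{It vanishes at every held value of epoch $k$ except the last.} Both clock coordinates of $\sqm^{\circ j}(\Omega'_k)$ agree with those of $\Omega_k$ only when $N_k$ divides $j$.
\item[(c)] \emph{Its modulus at $\Omega_k$ and at $\Omega'_k$ is at least $4^{-pk^3}$.} There, each counter factor has modulus at least $4^{-k}$, and each clock factor has modulus at least $1$.
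\end{enumerate}
Define a polynomial function of the token by
\[
q_k(\xi)=\frac{P_k(z^{[k]})\,P_{k^-}(z^{[k^-]})}{P_k(\Omega_k)\,P_{k^-}(\Omega'_{k^-})},\qquad z=\sqrt\nu\,\xi.
\]
It equals $1$ at the last step of epoch $k$. We check that it vanishes at every other step of the period. In an epoch other than $k$ and $k^-$, apply (a) to the bank that holds. In epochs $k$ and $k^-$, property (b) covers all steps but the last. At the last step of epoch $k^-$, bank $[k]$ equals $\Omega'_{k^{--}}$, so (a) applies again. Consequently, the polynomial map
\[
f=f_0+\sum_{k=n}^Mq_k\,\delta_k
\]
satisfies $f(x_t)=x_{t+1}$ for all $t$.

\paragraph{The norm.}
For a complex-valued polynomial $q$ in the real coordinates, set
\[
\|q\|_\Hh^2=\|\mathrm{Re}\,q\|_\Hh^2+\|\mathrm{Im}\,q\|_\Hh^2=\sum_\alpha\alpha!\,|q_\alpha|^2 .
\]
Then $\|q\,\delta\|_\Hh=\|q\|_\Hh\|\delta\|$ for $\delta\in\CC^\nu$. If $q$ has degree $J$, then $\|q\|_\Hh\leq J^{J/2}\sum_\alpha|q_\alpha|$. This sum of moduli is submultiplicative, and it is at most $3\sqrt\nu$ for each factor $z_i-\zeta$.

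Let $K=\max(k,k^-)$, so that $K\geq n\geq12\nu$. The numerator of $q_k$ has at most $\nu K^2$ factors. With (c), this gives
\begin{equation}\label{eq:qnorm}
\|q_k\|_\Hh\leq(3\nu K)^{\nu K^2}\,2^{4pK^3}\leq2^{3\nu K^3}\leq2^{K^4/4}.
\end{equation}
On the other hand, $N_{k^-}\geq(K-1)^4\geq K^4/2$. Each value of $K$ occurs at most twice, so \eqref{eq:kick} yields
\[
\|f-f_0\|_\Hh\leq12\pi\sum_{K\geq n}2^{-K^4/4}\leq2^{-n}.
\]

\paragraph{The second sequence.}
Multiply the first coordinate of $w_{n+1}$ by $\exp(2\pi\ii\,2^{1-N_n})$, and keep everything else. Both \eqref{eq:target} and \eqref{eq:kick} still hold. The resulting periodic sequence $x'$ is therefore generated by a polynomial map $f'$ with $\|f'-f_0\|_\Hh\leq2^{-n}$. The two sequences agree during epochs $M,\dots,n+1$, whose total length $t$ is at least $N_M>F_p(n)$. At the next step,
\[
\|x_{t+1}-x'_{t+1}\|\geq\frac{4\cdot2^{1-N_n}}{\sqrt\nu}>2\cdot2^{-2n^4}.
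\]

For the last assertion, replace $w_{n+1}$ by $-w_{n+1}$ instead. This also preserves \eqref{eq:target}. Half of the complex coordinates of $x_{t+1}$ change sign, so $\|x_{t+1}-x'_{t+1}\|=\sqrt2$. Only the kick $\delta_{n+1}$ changes, and its norm is at most $2$. By \eqref{eq:qnorm}, $\|f'\|_\Hh\leq2d+2\cdot2^{(n+1)^4/4}\leq2^{n^4}$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

(i) Take $g$ from Proposition \ref{prop:replay}. For a unit vector $v\in\RR^d$, let $h$ be the entire extension of $\langle f-g,v\rangle$. By \eqref{eq:growth}, $f$ and $h$ satisfy the growth condition of Theorem \ref{thm:propagation}. Moreover $|h(x_s)|\leq3B/m\leq m^{-1/2}$ for $t-m\leq s<t$. That theorem, applied to $x_{t-m},\dots,x_t$, gives $|h(x_t)|\leq1/(2n)$. Since $v$ is arbitrary, $\|x_{t+1}-g(x_t)\|\leq1/(2n)$. The remaining error is at most $4B/m^8\leq1/(2n)$.

(ii) A predictor gives the same answer on the two prompts of Theorem \ref{thm:hard}. On one of them, its error is at least $\|x_{t+1}-x'_{t+1}\|/2$. The first pair of sequences lies in $\Ss_d(2d)$, because $\sqrt2\,d+2^{-n}\leq2d$. The second pair lies in $\Ss_d(2^{n^4})$.

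(iii) The upper bound follows from (i). For the lower bound, let $y$ be the largest even integer with $2^{2y^4}\leq n$. Since $p\geq3$, for large $n$ we have $y\geq6d$ and
\[
F_{p-1}^{\circ(y-1)}(y)\geq2^{2^y}\geq2^{2(y+2)^4}>n.
\]
Part (ii) now gives $T_d(B,1/n)\geq T_d(2d,2^{-2y^4})>F_p(y)\geq F_{p-1}(n)$. \qed

\subsection{Proof of Corollary \ref{cor:hidden}}\label{app:hidden}

Call $(o(x_{t-m+1}),\dots,o(x_t))$ a \emph{clean window}, and call $o(x_{t+1})$ a \emph{successor} of it. Here $x$, $o$ and $t\geq m$ range over all admissible choices. The distance between two windows is the largest distance between corresponding entries.

\paragraph{Close windows have close successors.}
Take two clean windows, coming from $(f,o,x)$ and $(f',o',x')$, and shift time so that both start at $1$. The points $(x_s,x'_s)/\sqrt2\in\BB_{2d}(1)$ form an orbit of
\[
(z,z')\mapsto\big(f(\sqrt2z),f'(\sqrt2z')\big)/\sqrt2 .
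\]
For a real unit vector $v$, let $h(z,z')=v^\top\big(o(\sqrt2z)-o'(\sqrt2z')\big)$. By \eqref{eq:growth}, Theorem \ref{thm:propagation} applies in dimension $2d$. Hence clean windows within distance $m^{-1/2}$ have successors within distance $1/(2n)$.

\paragraph{A continuous predictor.}
The clean windows form a bounded set. Choose a finite $1/m$-net $(W_i)$ inside it, with successors $Y_i$, and put
\[
\psi_i(W)=\big(4/m-\mathrm{dist}(W,W_i)\big)_+,\qquad G(W)=\frac{\sum_i\psi_i(W)\,Y_i}{\max\big(1/m,\sum_i\psi_i(W)\big)}.
\]
Let $W$ be within $2/m$ of a clean window $W^\circ$. Then $\sum_i\psi_i(W)\geq1/m$, so $G(W)$ is a convex combination of the $Y_i$. Every $W_i$ with positive weight is within $6/m\leq m^{-1/2}$ of $W^\circ$. Thus $G(W)$ is within $1/(2n)$ of every successor of $W^\circ$.

\paragraph{Reading the window.}
For small $\theta>0$ and $\lambda\in\{\theta,2\theta,\dots,m\theta\}$, consider the diagonal recurrence $S_\lambda(t)=\lambda S_\lambda(t-1)+y_t$ with $S_\lambda(0)=0$. Uniformly over admissible inputs and $t\geq m$,
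\[
S_\lambda(t)=\sum_{j<m}\lambda^jy_{t-j}+O(\theta^m).
\]
A softmax head with zero query and key, positional bias $(t-s)\log\lambda$ and value $y_s/(1-\lambda)$ returns $S_\lambda(t)/(1-\lambda^t)$, which has the same expansion. The Vandermonde matrix $(\lambda^j)$ has an inverse of norm $O(\theta^{1-m})$. In both architectures, a linear map therefore recovers $y_{t-m+1:t}$ with error $O(\theta)$. For small $\theta$, its output is within $2/m$ of the clean window.

Finally, a ReLU perceptron with one hidden layer approximates any continuous map uniformly on a compact set \citep{leshno}. Approximating $G$ within $1/(2n)$ on a compact set containing these outputs gives a total error of at most $1/n$. \qed

\end{document}
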